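# BMT: Numerically Invertible Flows with Dimension-Free Error via Borrowed Digits

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can be used for lossless compression only after it is replaced by an exactly invertible map on a grid. iFlow makes this replacement layer by layer and coordinate by coordinate, so its rounding error grows with depth and dimension. We ask how close to the true flow a numerically invertible flow can stay, and show that neither kind of growth is necessary. Our main result is a polynomial-time bijection between any two rational lattices of equal covolume. It moves each point, in the maximum norm, by at most a constant times the length of the longest basis vector. In particular, every rational orthogonal matrix has an efficient reversible integer version with $O(1)$ error in every coordinate and on every input. The construction reduces bijective rounding to ordinary rounding, in any norm, by letting half of the coordinates borrow digits from the other half. From it we derive the Balanced Modular Transform (BMT), a matrix version of iFlow's scale transform. We then obtain dimension-free error for general smooth flows, and a dimension-free form of Lax's approximation theorem.

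## 1 Introduction

A flow-based codec maps data through a learned bijection $f$ of $\mathbb R^d$ and encodes the result under a prior. Since everything is stored on a grid $2^{-k}\mathbb Z^d$, the codec really uses a discrete map $\bar f$. This map must be exactly invertible and must stay close to $f$.

iFlow [1] constructs $\bar f$ from the Modular Scale Transform (MST). To multiply an integer by $R/S$, MST decodes one uniform symbol from a stack and encodes another. Matrices are handled by rounding the factors of an LU decomposition, and deep flows by composition. The resulting error bound is linear in the depth. Its constant also depends on the dimension: one well-conditioned $1\times1$ convolution can be off by $\Omega(\sqrt d)$ grid cells (Sec. 4).

In this paper we ask how much of this error is the price of invertibility. Without invertibility the question is one of discrepancy. By the recent solution of the Komlós problem [4, 5, 6], one can efficiently round any point to a lattice with $O(1)$ error per coordinate, provided the basis vectors have length at most one. Such a rounding may send many points to the same place. The marriage argument of Lax [9] removes the collisions, but it uses a matching in an infinite graph of exponential degree and gives no efficient algorithm.

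We show that invertibility costs only a constant factor, even in polynomial time. Let $\lambda(A)$ be the largest Euclidean length of a column of $A$, and let $\lambda_*(A)=\max(1,\lambda(A))$.

- In any norm, a rounding algorithm yields a bijective rounding algorithm whose guarantee is at most 350 times larger (Theorem 4).
- BMT realizes any invertible rational matrix $W$ with error $O(\lambda_*(W))$ cells. It exchanges one pair of symbols with the stack, and none if $|\det W|=1$ (Theorem 5). The dependence on $\lambda$ is optimal.
- On a fine enough grid, every smooth bi-Lipschitz flow has a numerically invertible version with error $O(\lambda_*(J_f))$ cells and nearly ideal codelength, whatever its architecture (Theorem 6).
- For volume-preserving flows on the torus, grid permutations with this error exist without any stack (Theorem 7).

All proofs are in the Appendix.

## 2 Numerically Invertible Linear Maps

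We measure lengths in grid cells. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_2$ for the operator norm, and $[R]=\{0,\dots,R-1\}$. Logarithms have base 2. A *basis* is an invertible rational $d\times d$ matrix.

### 2.1 Rounding in Discrete Space

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. A *rounder of quality $\beta$* is a function $\rho$ that takes a rational matrix $A$ with independent columns in $\mathbb R^d$ and a rational vector $t$. It returns an integer vector with
$$\|A(t-\rho(A,t))\|\le\beta\,\lambda(A).$$
For the Euclidean norm, Babai's nearest-plane algorithm [8] has quality $\sqrt d/2$. For the maximum norm we use two known results.

**(K1)** [4, Theorem 1.1] For every real matrix $A$ with $\lambda(A)\le1$ there is a sign vector $\varepsilon$ with $\|A\varepsilon\|_\infty<K_0:=3\sqrt{2\pi}$.

**(K2)** For an absolute constant $K$, a deterministic polynomial-time algorithm finds signs with $\|A\varepsilon\|_\infty\le K$ whenever $\lambda(A)\le 1$. This is [5, Theorem 1.1] in real arithmetic. Polynomial bit complexity for rational $A$ is due to Li [6].

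Signs give roundings by the argument of [7]. To round $t\in[0,1]^m$, truncate it to $p\ge\log m$ bits. For $i=p,\dots,1$, add $\pm2^{-i}$ to the coordinates that are odd multiples of $2^{-i}$, with signs that balance the corresponding columns. Thus (K2) gives a polynomial-time rounder of absolute constant quality $\beta_\infty$ for $\|\cdot\|_\infty$. Letting $p\to\infty$ and using (K1) gives
$$\min_{v\in\{0,1\}^m}\|A(u-v)\|_\infty\le K_0\lambda(A)\qquad\text{for all }u\in[0,1]^m. \tag{1}$$

A *link of cost $c$* from a basis $Z$ to a basis $Z'$ is a bijection $\phi$ of $\mathbb Z^d$ with
$$\|Z'\phi(x)-Zx\|\le\beta c\qquad\text{for all }x\in\mathbb Z^d .$$
Costs add under composition, and the inverse of a link has the same cost.

### 2.2 Elementary Moves

We use three kinds of links, called *moves*, together with their inverses. Each preserves $|\det|$.

**Sign change.** Negating a column and the matching coordinate has cost 0.

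**Shear.** Split the columns as $Z=[A_1\,|\,A_2]$, and let $Z'=[A_1\,|\,A_2+A_1N]$ with $N$ rational. The map
$$(x_1,x_2)\mapsto(x_1-\rho(A_1,Nx_2),\,x_2)$$
is a bijection with displacement $A_1(Nx_2-\rho(A_1,Nx_2))$. Its cost is $\lambda(A_1)$, however large $N$ is. We call the columns of $A_1$ the *source* of the shear.

**Digit transfer.** Let $Z'=Z\operatorname{diag}(2^{a_j})$, where the integers $a_j$ sum to zero. Put $G=Z\operatorname{diag}(2^{\max(a_j,0)})$.

Each point of $Z\mathbb Z^d$ is uniquely $G(q+t)$, where $q\in\mathbb Z^d$ and $t_j\in[0,1)$ has $\max(a_j,0)$ binary digits. Each point of $Z'\mathbb Z^d$ is uniquely $G(q'+t')$, where $t'_j$ has $\max(-a_j,0)$ digits. The two totals of digits agree, so regrouping the digits is a bijection $t\mapsto t'$. Set
$$q'=q+\rho(G,t-t'),$$
applying $\rho$ only to the columns with $a_j\ne0$. The inverse reads $t'$, recovers $t$, and subtracts the same vector. The displacement is $G(\rho(G,t-t')-(t-t'))$. So the cost is the largest length of a changed column, before or after the change.

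### 2.3 Triangular, Diagonal and Orthogonal Changes of Basis

Let $B=B'V$ with $V$ unit upper triangular, and let $b'_i$ be the columns of $B'$. The *tails* of this factorization are the vectors
$$b_j^{(a)}=\sum_{a<i\le j}V_{ij}\,b'_i,\qquad 0\le a<j\le d .$$
Thus $b_j^{(0)}$ is column $j$ of $B$, and $b_j^{(j-1)}=b'_j$. For lower triangular $V$, reverse the order of the indices.

**Proposition 1.** *If all tails have length at most $\tau$, then $B$ is linked to $B'$ at cost $28\tau$ by at most $5d$ moves.*

This is the central step. One shear decouples the two halves of the columns, but a plain recursion on the halves would accumulate error at every level. So before working on one half, we make its columns four times shorter and those of the other half four times longer. The idle half lends two digits per coordinate, much as the stack does in bits-back coding. Each recursive call then contributes only a quarter of its error, and the cost in units of $\tau$ obeys $T\le14+2\cdot T/4$.

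**Proposition 2.** *Let $\Sigma$ be rational and diagonal with $|\det\Sigma|=1$. Then $Z$ is linked to $Z\Sigma$ at cost $30\max(\lambda(Z),\lambda(Z\Sigma))$ by $O(d)$ moves.*

An orthogonal matrix $Q$ may have very large LU factors, but $I+Q$ does not once signs are chosen well. This is known from the reconstruction of Householder vectors [18]. We need a version that treats $Q^{-1}$ at the same time and tolerates rational approximation.

**Proposition 3.** *Let $Q$ be rational with $\|Q^\top Q-I\|_2\le3^{-d}/100$. In polynomial time one can negate some columns of $Q$ so that the following hold.*

1. *Gaussian elimination without exchanges succeeds on both $I+Q$ and $I+Q^{-1}$.*
2. *Both matrices, and all Schur complements that arise, have operator norm at most $2.01$.*
3. *Every pivot of $I+Q$ is at least $1$.*

### 2.4 Building the Bijection

**Theorem 4.** *Let $B,B'$ be bases with $|\det B|=|\det B'|$, and let $\lambda=\max(\lambda(B),\lambda(B'))$. For every norm and every rounder of quality $\beta$, there is a bijection $\phi$ of $\mathbb Z^d$ with*
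$$\|B'\phi(x)-Bx\|\le350\,\beta\lambda\qquad\text{for all }x\in\mathbb Z^d .$$
*It consists of $O(d)$ moves, each calling the rounder at most once, and the list of moves is computable in polynomial time. With the rounders of Sec. 2.1, both $\phi$ and $\phi^{-1}$ run in deterministic polynomial time.*

No condition number appears in the bound. For $B'=I$ and orthogonal $B$, the error is $O(1)$ in every coordinate.

In the orthogonal case one may also use the norm $\max(\|v\|_\infty,\|B^\top v\|_\infty)$, and round by applying (K2) to $A$ stacked on $B^\top A$. Then $\phi$ approximates $B$ and $\phi^{-1}$ approximates $B^{-1}$, both within $O(1)$.

### 2.5 Balanced Modular Transform

Let $W$ be rational with $|\det W|=R/S$, for positive integers $R,S$. The bases
$$B=W\operatorname{diag}(1/R,1,\dots,1),\qquad B'=\operatorname{diag}(1/S,1,\dots,1)$$
have the same absolute determinant. Let $\phi$ be their link from Theorem 4 for the maximum norm. As in [1], $U(0,R)$ is the uniform distribution on $[R]$.

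> **Algorithm 1: Balanced Modular Transform (BMT).**
>
> **Forward.**
> 1. Decode $r_d$ using $U(0,R)$.
> 2. Compute $\phi(Rx_1+r_d,x_2,\dots,x_d)$ and write it as $(Sz_1+r_e,z_2,\dots,z_d)$ with $r_e\in[S]$.
> 3. Encode $r_e$ using $U(0,S)$ and return $z$.
>
> **Inverse.**
> 1. Decode $r_e$ using $U(0,S)$.
> 2. Compute $\phi^{-1}(Sz_1+r_e,z_2,\dots,z_d)$ and write it as $(Rx_1+r_d,x_2,\dots,x_d)$ with $r_d\in[R]$.
> 3. Encode $r_d$ using $U(0,R)$ and return $x$.

**Theorem 5.** *BMT is a bijection $\mathbb Z^d\times[R]\to\mathbb Z^d\times[S]$, computable in polynomial time in both directions, with*
$$\|z-Wx\|_\infty\le C_1\lambda_*(W),\qquad C_1=350\beta_\infty+2 .$$

Following [1], we count the codelength as the logarithms of the encoded alphabet sizes minus those of the decoded ones. For BMT it is exactly $-\log|\det W|$. For $d=1$ and $W>0$ one can take $\phi$ to be the identity, which recovers MST.

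## 3 Numerically Invertible Non-linear Flows

### 3.1 General Flows

Let $f$ be a $C^1$ diffeomorphism of $\mathbb R^d$. Assume, for an integer $\kappa$ and all $x,y$, that
$$\|J_f(x)\|_2\le\kappa,\qquad \|J_f(x)^{-1}\|_2\le\kappa,\qquad\|J_f(x)-J_f(y)\|_2\le\Gamma|x-y| .$$
Assume also that deterministic routines evaluate $f$, $f^{-1}$ and $J_f$ to any requested accuracy. We never look at the layers of $f$.

In grid units the flow is $F(x)=2^kf(2^{-k}x)$. We cut space into boxes and apply BMT to a linear model of $F$ on each box. The inverse must learn which box was used. To make this cheap, the stack chooses a shift of the boxes that keeps the input away from their faces.

Given $0<\epsilon\le1$, set
$$C_2=2C_1+3,\qquad m=\lceil C_2\kappa^2\sqrt d\,\rceil+1,\qquad n=\lceil8md/\epsilon\rceil .$$
The boxes of *shift* $s\in[n]$ are the sets $c+[0,n)^d$ with $c\in s\mathbf 1+n\mathbb Z^d$. A shift is *safe* for $x\in\mathbb Z^d$ if $x+[-m,m]^d$ lies in one box. Each coordinate rules out at most $2m$ shifts, so at least $n_0=n-2md$ are safe.

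To each corner $c$ we attach an integer vector $t_c\approx F(c)$ and a rational matrix $W_c\approx J_F(c)$ with $|\det W_c|=R_c/S_c$. They depend only on $c$ and are specified in A.6.

> **Algorithm 2: Numerically Invertible General Flow.**
>
> **Forward.**
> 1. Decode $j$ using $U(0,n_0)$. Let $s$ be safe shift number $j$ for $x$, and let $c$ be the corner of the box containing $x$.
> 2. Apply forward BMT for $W_c$ to $x-c$. Add $t_c$ to obtain $z$.
> 3. Encode $s$ using $U(0,n)$ and return $z$.
>
> **Inverse.**
> 1. Decode $s$ using $U(0,n)$. Compute $y$ with $\|y-F^{-1}(z)\|_\infty\le1$, and let $c$ be the corner of the box containing $y$.
> 2. Apply inverse BMT for $W_c$ to $z-t_c$. Add $c$ to obtain $x$.
> 3. Encode the number $j$ of $s$ among the safe shifts using $U(0,n_0)$, and return $x$.

**Theorem 6.** *Suppose $2^k\ge\Gamma dn^2$, a threshold of order $\Gamma\kappa^4d^4/\epsilon^2$. Write $\bar x=2^{-k}x$, $\bar z=2^{-k}z$ and $J=J_f(\bar x)$. For every input and every value of the decoded symbols:*

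**P1:** *$\|\bar z-f(\bar x)\|_\infty\le C_2\,\lambda_*(J)\,2^{-k}$.*

**P2:** *The inverse restores the input and the stack.*

**P3:** *The codelength is within $\epsilon$ of $-\log|\det J|$.*

**P4:** *At most $\max(0,\log|\det J|)+O(\log(d\kappa/\epsilon))$ bits are decoded from the stack in total.*

*Each direction takes polynomial time and at most three calls to the evaluation routines.*

The first term in P4 is forced by P3, up to $\epsilon$. Bits used for dequantization are a separate cost, which we do not change.

### 3.2 Volume-Preserving Flows

For a volume-preserving flow the stack can be dropped, if we give up efficiency.

**Theorem 7.** *Let $f$ be a volume-preserving $C^1$ diffeomorphism of the torus $\mathbb R^d/\mathbb Z^d$, and let $\lambda=\max_x\lambda(J_f(x))$. For all sufficiently large $n$, there is a permutation $\pi$ of the grid of mesh $1/n$ with $\|\pi(x)-f(x)\|_\infty\le10\lambda/n$ at every grid point.*

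## 4 Comparison and Lower Bounds

**Proposition 8.**

*(a) Let $\lambda\ge1$, and let $W$ be $\operatorname{diag}(\lambda,1/\lambda,1,\dots,1)$ or $\lambda$ times an orthogonal matrix. Every bijection $\mathbb Z^d\times[R]\to\mathbb Z^d\times[S]$ has $\sup\|z-Wx\|_\infty\ge(\lambda-1)/2$.*

*(b) For every $d=2\cdot4^i$ there is a rational $W$ with $\det W=1$ and $\lambda(W)\le2$ on which coordinatewise rounding of the LU factors has error at least $\sqrt{d/8}-1$.*

So the bound of Theorem 5 is optimal up to its constant as a function of $\lambda$. Table 1 compares the guarantees. The row-sum norm $\|J\|_{\infty\to\infty}$ in Lax's bound equals $\sqrt d$ for a normalized Hadamard matrix, while $\lambda=1$.

**Table 1:** Worst-case error in the maximum norm, in grid cells.

| Method | Maps | Error | Polynomial time |
|---|---|---|---|
| LU rounding [1, 2] | linear | $\Omega(\sqrt d)$ for some $W$ with $\lambda\le2$ | yes |
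| Lax's argument [9] | volume-preserving | $(1+\max\Vert J\Vert_{\infty\to\infty})/2$ | not known |
| **Theorem 5** | linear | $O(\lambda_*)$ | yes |
| **Theorem 6** | smooth, with a stack | $O(\lambda_*)$ | yes |
| **Theorem 7** | volume-preserving | $10\lambda$ | not known |

## 5 Related Work

Reversible integer transforms are usually built from rounded shears, or lifting steps [11]. Hao and Shi [12] treat general matrices of unit determinant by triangular factorizations, and iVPF [2] and iFlow [1] use the same approach for convolutions. Geiger et al. [13] reduce the number of roundings with block shears. Plonka [14] obtains invertibility by expanding the transform, which makes it non-surjective. Srinivasan [15] uses modular arithmetic in place of lifting. A bounded number of block shears suffices to represent any matrix of determinant one [16, 17], but counting shears does not control their rounding error. We know of no earlier efficient construction whose worst-case error is dimension-free, even for orthogonal matrices.

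Bounded-displacement bijections between lattices of equal covolume go back to Duneau and Oguey [10]. Lax [9] used the marriage theorem to approximate measure-preserving maps by permutations. For linear maps, his argument and (1) already give the *existence* of a bijection with dimension-free error. The contribution of Theorem 4 is to compute one. Theorem 7 must in addition reconcile roundings chosen for different Jacobians.

Borrowing symbols from a stack is the idea of bits-back coding [19]. Local bits-back coding [3] already handles general flows through their Jacobians, by decoding and encoding noise in every coordinate. Algorithm 2 exchanges two pairs of uniform symbols and has a worst-case error guarantee. Its shifted boxes are a standard device [20].

## 6 Conclusions and Discussions

Exact invertibility forces no growth of the rounding error with dimension or depth. Any rounding algorithm with a guarantee in terms of column lengths can be made bijective at a constant-factor loss.

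These results are theoretical, and we ran no experiments. The constants are large and each move solves several discrepancy problems, so BMT will not compete with LU rounding at the channel counts of present models. Two questions remain open. We do not know whether the permutations of Theorem 7 can be computed efficiently. Nor do we know whether one can efficiently come within a constant factor of the best bijection for each individual matrix, given an oracle for closest lattice points.

## Appendix A: Proofs

### A.1 Proposition 1 (Triangular Changes)

We prove the following claim by induction on $e-a$. Suppose the columns of a basis with indices $j\in(a,e]$ are $\sigma b_j^{(a)}$, for some $\sigma>0$. Then they can be replaced by $\sigma b'_j$, with all other columns unchanged, at cost $28\sigma\tau$ and in at most $5(e-a-1)$ moves. The proposition is the case $a=0$, $e=d$, $\sigma=1$.

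If $e-a=1$ there is nothing to do. For $a<c<j\le e$ we have
$$b_j^{(a)}-b_j^{(c)}\in\operatorname{span}(b'_{a+1},\dots,b'_c)=\operatorname{span}(b^{(a)}_{a+1},\dots,b^{(a)}_c).$$
So one shear with source $(a,c]$, of cost $\sigma\tau$, turns the columns in $(c,e]$ into $\sigma b_j^{(c)}$.

If $e-a$ is odd, use this shear with $c=a+1$. That finishes one column and leaves an interval of even length. On the even interval, use the shear with $c$ at the midpoint. Both halves now satisfy the hypothesis of the claim, with scales $(\sigma,\sigma)$. Continue as follows.

1. Transfer digits to reach the scales $(\sigma/4,4\sigma)$. The cost is $4\sigma\tau$.
2. Apply the claim to the first half. The cost is $7\sigma\tau$.
3. Transfer digits to reach $(4\sigma,\sigma/4)$. The cost is $4\sigma\tau$.
4. Apply the claim to the second half. The cost is $7\sigma\tau$.
5. Transfer digits to return to $(\sigma,\sigma)$. The cost is $4\sigma\tau$.

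The transfers are allowed because the halves have equal size. Their costs are as stated because every column involved is its scale times a tail. The total cost is at most $(2+12+14)\sigma\tau$. The number of moves is at most $5+10(\lfloor(e-a)/2\rfloor-1)\le5(e-a-1)$. ∎

### A.2 Proposition 2 (Diagonal Changes)

Let $\nu=\max(\lambda(Z),\lambda(Z\Sigma))$. After sign changes, the entries $\Sigma_j$ are positive. Write $\Sigma_1\cdots\Sigma_j=2^{m_j}p_j$ with $m_j\in\mathbb Z$ and $p_j\in[1,2)$. Then $m_0=m_d=0$ and $p_0=p_d=1$.

The digit transfer with $a_j=m_j-m_{j-1}$ turns column $j$ into $(p_{j-1}/p_j)\,\Sigma_jZe_j$, at cost $2\nu$. It remains to multiply columns $(j,j+1)$ by $(p_j,1/p_j)$ for each $1\le j<d$. We treat all odd $j$ in one round and all even $j$ in a second. At the start of either round, every column has length at most $2\nu$.

A round consists of four shears, each applied to all its pairs at once:
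$$(b,c)\to(b,\,c+b)\to(pb+(p-1)c,\;c+b)\to(pb+(p-1)c,\;c/p)\to(pb,\;c/p).$$
The sources have lengths at most $2\nu$, $4\nu$, $6\nu$ and $2\nu$. The total cost is $2\nu+2\cdot14\nu=30\nu$. ∎

### A.3 Proposition 3 (Nearly Orthogonal Matrices)

Let $\eta(Q)=\|Q^\top Q-I\|_2$, which is unchanged when columns are negated. Suppose $\eta=\eta(Q)\le1/100$. Then $\|Q^{\pm1}\|_2\le1.01$, so $\|I+Q^{\pm1}\|_2\le2.01$. Write
$$Q=\begin{pmatrix}q&u^\top\\ v&Q_2\end{pmatrix},$$
negating the first column if necessary so that $q\ge0$. The first pivot of $I+Q$ is $1+q\ge1$. Its Schur complement is $I+Q'$, where $Q'=Q_2-vu^\top/(1+q)$.

For $y\in\mathbb R^{d-1}$ put $\xi=-u^\top y/(1+q)$. Multiplying out gives
$$Q(\xi,y)=(-\xi,\,Q'y). \tag{2}$$
Hence $|Q'y|^2-|y|^2=|Q(\xi,y)|^2-|(\xi,y)|^2$. Since $\xi^2\le(1+\eta)|y|^2$, this is at most $\eta(2+\eta)|y|^2$ in absolute value. Therefore $\eta(Q')\le3\eta$, and in particular $Q'$ is invertible.

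Next, $Q^{-1}-Q^\top=(I-Q^\top Q)Q^{-1}$ has norm at most $0.011$. So the first pivot of $I+Q^{-1}$ is positive. By (2),
$$(I+Q^{-1})(-\xi,\,Q'y)=(0,\;Q'y+y).$$
Thus the Schur complement of $I+Q^{-1}$ maps $Q'y$ to $Q'y+y$, so it equals $I+Q'^{-1}$.

Now repeat with $Q'$. Negating a column of $Q'$ amounts to negating the matching column of $Q$, which affects neither $q$ nor $\eta$. The hypothesis keeps $\eta\le1/100$ through all $d$ steps. ∎

### A.4 Theorem 4

**Orthogonalization.** Let $X,X'$ be the unnormalized Gram–Schmidt bases of $B,B'$. The tails of $B=XV$ are orthogonal projections of columns of $B$. By Proposition 1, $B$ is linked to $X$ at cost $28\lambda$. Likewise $B'$ is linked to $X'$.

**A common basis.** Put $\theta=3^{-d}/1000$. Choose a rational diagonal $D$ with $D_j\le|Xe_j|\le(1+\theta)D_j$, and choose $D'$ likewise for $X'$. The matrices $P=XD^{-1}$ and $P'=X'D'^{-1}$ have singular values in $[1,1+\theta]$. Hence $Q=P^{-1}P'$ satisfies $\eta(Q)\le3\theta$. Apply Proposition 3 to $Q$, and make the same sign changes in $X'$ and $P'$.

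Let $\Delta,\Delta'$ be the diagonal matrices of pivots of $I+Q$ and $I+Q^{-1}$. Put $\Sigma=\Delta^{-1}D$. Since $\Delta_j\ge1$, we have $0<\Sigma_j\le\lambda$. Define
$$Y=(P+P')\Sigma=P(I+Q)\Sigma=P'(I+Q^{-1})\Sigma .$$

**Linking $Y$ to both sides.** Write $I+Q=L\Delta U$ with unit triangular $L,U$. The Schur complement after $a$ steps, padded with zeros, is
$$M_a=\sum_{i>a}\Delta_i\,Le_i\,e_i^\top U ,\qquad\|M_a\|_2\le2.01 .$$
Consider the two unit triangular factorizations
$$Y=(PL\Delta\Sigma)\,(\Sigma^{-1}U\Sigma),\qquad PL\Delta\Sigma=(P\Delta\Sigma)\,\big((\Delta\Sigma)^{-1}L\Delta\Sigma\big).$$
The tails of the first are $\Sigma_jPM_ae_j$. The tails of the second are $\Sigma_jPw$, where $w$ is the vector $\Delta_jLe_j=M_{j-1}e_j$ with some coordinates set to zero. All have length at most $2.01(1+\theta)\lambda\le2.02\lambda$. Two applications of Proposition 1 therefore link $Y$ to $P\Delta\Sigma=X$, at cost $56\cdot2.02\lambda$.

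The same argument with $P'$ and $I+Q^{-1}$ links $Y$ to $P'\Delta'\Sigma$ at the same cost. This basis is $X'$ times a diagonal matrix, and its columns have length at most $2.02\lambda$. Since moves preserve $|\det|$, its absolute determinant is $|\det B|=|\det X'|$. Proposition 2 links it to $X'$ at cost $30\cdot2.02\lambda$.

The total cost is at most $(56+142\cdot2.02)\lambda<350\lambda$, and there are $O(d)$ moves.

**Running time.** We compose a constant number of Gram–Schmidt and LU factorizations, each computable in polynomial time over the rationals. The numbers $D_j,D'_j$ need only $O(d)$ bits of relative precision. In A.1 every column is a tail times a power of two with exponent $O(\log d)$. In A.2 all numbers come from partial products of the diagonal entries. So all intermediate bases have polynomial size, and each move is computable from the bases at its two ends.

When the integer vector $x'$ is reached at an intermediate basis $Z$, we have $\|Zx'-Bx\|\le350\beta\lambda$. For the norms of Sec. 2.1 this bounds the size of $x'$ polynomially. The same holds in the inverse direction. ∎

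### A.5 Correctness of BMT (Theorem 5)

Division with remainder in the first coordinate identifies both $\mathbb Z^d\times[R]$ and $\mathbb Z^d\times[S]$ with $\mathbb Z^d$. So BMT is a bijection. Let $\hat x$ and $\hat z$ be the input and output of $\phi$. Then
$$B\hat x=Wx+(r_d/R)We_1,\qquad B'\hat z=z+(r_e/S)e_1 .$$
All columns of $B$ and $B'$ have length at most $\lambda_*(W)$. Theorem 4 gives $\|z-Wx\|_\infty\le350\beta_\infty\lambda_*(W)+\lambda(W)+1$. ∎

### A.6 Correctness of Algorithm 2 (Theorem 6)

**The local model.** Compute $t_c\in\mathbb Z^d$ with $\|t_c-F(c)\|_\infty\le1$. Compute a rational $W_0$ with $\|W_0-J_F(c)\|_2\le1/(2\sqrt d\,n)$, which is invertible. Put $\delta=|\det W_0|$ and $N=4\kappa dn$. Set
$$(R_c,S_c)=\begin{cases}(\lfloor N\delta\rfloor,\;N)&\text{if }\delta\ge1,\\ (N,\;\lceil N/\delta\rceil)&\text{if }\delta<1.\end{cases}$$
Then $R_c/(S_c\delta)\in[1-1/N,1]$. Multiply the first column of $W_0$ by this ratio to obtain $W_c$. The change has norm at most $2\kappa/N$, so
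$$|\det W_c|=R_c/S_c,\qquad\|W_c-J_F(c)\|_2\le\frac1{\sqrt d\,n}.$$

The Lipschitz constant of $J_F$ is $\Gamma2^{-k}\le1/(dn^2)$, and $|x-c|\le\sqrt d\,n$. With $J=J_F(x)$, this and Taylor's formula give
$$\|W_c-J\|_2\le\frac2{\sqrt d\,n},\qquad|F(x)-F(c)-W_c(x-c)|\le2. \tag{3}$$

**P1.** By (3), $\lambda_*(W_c)\le2\lambda_*(J)$. By Theorem 5 and (3),
$$\|z-F(x)\|_\infty\le2C_1\lambda_*(J)+3\le C_2\lambda_*(J).$$

**P2.** The map $F^{-1}$ is $\kappa$-Lipschitz and $\lambda_*(J)\le\kappa$. So P1 gives $|F^{-1}(z)-x|\le C_2\kappa^2\sqrt d\le m-1$. Thus $y\in x+[-m,m]^d$. Since $s$ is safe, $y$ and $x$ lie in the same box. The inverse therefore finds the same $c$, $t_c$ and $W_c$, and it undoes the four stack operations in reverse order.

**P3.** The codelength is $\log(n/n_0)-\log|\det W_c|$. We use $|\log(1\pm u)|\le2u$ for $0\le u\le1/2$. First,
$$0\le\log(n/n_0)\le4md/n\le\epsilon/2 .$$
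Second, (3) gives $W_c=J(I+E)$ with $\|E\|_2\le2\kappa/(\sqrt d\,n)\le 1/2$. Hence
$$\big|\log|\det W_c|-\log|\det J|\big|\le2d\|E\|_2\le4m/n\le\epsilon/2 .$$

**P4.** The decoded bits number $\log n_0+\log R_c$, and $R_c\le N\max(1,|\det W_c|)$. Both $n$ and $N$ are polynomial in $d$, $\kappa$ and $1/\epsilon$.

Finally, the unsafe shifts form a union of $d$ cyclic intervals, so the safe ones can be indexed in polynomial time. ∎

### A.7 Theorem 7

Rescale the torus to $\mathbb R^d/n\mathbb Z^d$, so that the grid has mesh 1 and the map is $F(y)=nf(y/n)$. Hadamard's inequality gives $\lambda\ge1$. We first transport Lebesgue measure to the grid so that each grid point receives mass one.

**Local roundings.** Fix a finite smooth partition of unity $(\psi_c)$ on the original torus, independent of $n$. Choose it so that $\|J_f-W_c\|_2\le1/(10\sqrt d)$ on a neighbourhood of the support of $\psi_c$, where $W_c$ is a value of $J_f$. By (1) there are measurable maps $v_c:[0,1]^d\to\{0,1\}^d$ with
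$$\|W_c(u-v_c(u))\|_\infty\le K_0\lambda .$$
Choose $v_c$ on $\{u_1<1/2\}$ and extend it by $v_c(\mathbf 1-u)=\mathbf 1-v_c(u)$. Then $\int v_c=\tfrac12\mathbf 1$.

For a grid point $x$ and $u\in[0,1)^d$, let $y=x+u$ send the fraction $\psi_c(x/n)$ of its mass to $x+v_c(u)$. For large $n$, each such assignment satisfies
$$\|F(y)-F(x+v_c(u))\|_\infty\le K_0\lambda+1/10 .$$

**Correcting the masses.** Route the mass of $y$ first to $x$, at which stage every grid point holds mass one. Then move it to $x+v_c(u)$ by changing coordinates in the order $1,\dots,d$. Let $v_{c,<i}$ be $v_c$ with coordinates $i,\dots,d$ set to zero. The mass crossing the edge from $x$ to $x+e_i$ is
$$g_i(x)=\sum_c\int v_{c,i}(u)\,\psi_c\Big(\frac{x-v_{c,<i}(u)}n\Big)\,du=\frac12+O(1/n),$$
with a constant independent of $n$ and $x$. So $x$ ends with mass
$$1+\sum_i\big(g_i(x-e_i)-g_i(x)\big)=1+O(1/n).$$

Now send mass $g_i(x)-\tfrac12$ back from $x+e_i$ to $x$, in the opposite direction if it is negative. Every grid point then holds mass exactly one. For large $n$, each point sends out less than it held, so it can draw proportionally on the mass it received before this correction. No mass then crosses more than one further edge, and crossing an edge changes $F$ by at most $\lambda$.

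**Extracting a permutation.** We have coupled Lebesgue measure with counting measure on the grid. Coupled points $y$ and $x$ satisfy $\|F(y)-F(x)\|_\infty\le(K_0+1)\lambda+1/10$. Send $F(y)$ to its nearest grid point $z$. Since $F$ preserves volume, each $z$ receives mass one. This gives a doubly stochastic matrix supported on pairs $(x,z)$ with
$$\|z-F(x)\|_\infty\le(K_0+1)\lambda+0.6\le10\lambda .$$
By Birkhoff's theorem its support contains a permutation. ∎

### A.8 Proposition 8

(a) Let $E$ be the error. Every point of $\mathbb R^d$ is within $1/2$ of some $z\in\mathbb Z^d$, and $(z,0)$ has a preimage. So the cubes of side $2E+1$ centred on $W\mathbb Z^d$ cover $\mathbb R^d$. In the diagonal case the first coordinate gives $2E+1\ge\lambda$. In the orthogonal case, comparing volumes gives $(2E+1)^d\ge\lambda^d$.

(b) Let $H$ be the Sylvester–Hadamard matrix of order $d/2$, divided by $\sqrt{d/2}$. It is rational and orthogonal, and $H\mathbf 1=\sqrt{d/2}\,e_1$. Put
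$$W=LU,\qquad L=\begin{pmatrix}I&0\\H&I\end{pmatrix},\qquad U=\begin{pmatrix}I&I/2\\0&I\end{pmatrix}.$$
Then $\det W=1$ and $\lambda(W)\le2$. For $x=(0,\mathbf 1)$ we have $Ux=(\tfrac12\mathbf 1,\mathbf 1)$. A fixed scalar rounding rule makes the error $\pm(\tfrac12\mathbf 1,0)$. Multiplication by $L$ turns this into an error of $\sqrt{d/8}$ in one coordinate, and the second rounding changes it by at most 1. ∎
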